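# On the Limits of Remote Public Representations: Private Transfer Learning Requires Distillation or Cryptography

Claude

*Autonomous unpublished manuscript*

## Abstract

A publicly pretrained representation can sharply reduce the number of samples needed for differentially private learning. Existing guarantees, however, assume that the holder of the private data can also run the public model. We ask what remains when the model stays with an untrusted server. We show that private access to a remote model is equivalent, up to polynomial factors, to distilling it. If a client with $n$ samples downloads $C$ bits and privately matches the accuracy of linear probing, then the model has an approximate description of $O(n^2+nC)$ bits that the client can decode alone. This holds for each individual bounded model, for any input distribution, any amount of interaction and any finetuning method. The full bound is tight up to constants for every feature dimension. Encryption evades it, and we show that for sufficiently incompressible models, any efficient way of doing so yields oblivious transfer.

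## 1 Introduction

Differential privacy [3] limits what a trained model reveals about its training records, often at a high price in accuracy. Public pretraining lowers this price. Thaker, Setlur, Wu and Smith [1] show that it does so even under severe distribution shift. In their model, a private linear probe on a $k$-dimensional public representation pays for $k$ dimensions, whatever the dimension of the input.

Their work responds to Tramèr, Kamath and Carlini [2], who also object that the best public models are too large for a data owner to host. Using such a model appears to require sending private data to a cloud provider. Thaker et al. reply that a linear probe is much cheaper to train than a full network. But the probe is trained on features of the private records, so someone must still run the large model on those records.

Tramèr et al. suggest distilling the model into one that the data owner can host. One might hope to avoid this by interaction. The owner could exchange noisy gradients, synthetic examples, votes or small adapters with the provider for many rounds, keeping the whole conversation private. Since only $k$ numbers are being learned, it is not obvious that the size of the model should matter.

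**Our contributions.** We show that without cryptography, every such method is a form of distillation.

First, we prove that each model that can be used privately by a client with $n$ samples and $C$ bits of download has an approximation described by $O(n^2+nC)$ bits (Theorem 4.1). This is a statement about every individual model, with no assumption on its architecture or its training. The converse is elementary. Compressibility therefore characterizes, up to polynomial factors, which models can be used remotely.

Second, we show that the bound is sharp. For a table of $k$-dimensional embeddings of $d$ inputs, excess risk $\alpha^2$ takes
$$
\Theta\left(\min\left\{\frac{\sqrt{kd}}{\alpha\varepsilon},\ \frac{k}{\alpha^2}\max\left\{1,\frac{kd}{C}\right\}\right\}\right)
$$
samples in the range of Theorem 5.1. The lower bound also holds for the linear representations of [1]. When $d$ is large, keeping their dimension-free rate requires downloading $\Omega(kd)$ bits.

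Third, we consider privacy against efficient servers only. Homomorphic encryption then removes the dependence on model size. We show that a protocol for a model that resists even weak compression implies oblivious transfer (Theorem 6.1). This holds although only one party has private data and $\varepsilon$ may be any constant.

## 2 Related Work

**Theory of public-private learning.** The value of public data under distribution shift is studied in [1, 5, 6]. In these works a single trusted learner holds both sources. We separate the two holders and limit what passes between them.

**Adapting a model held by someone else.** Offsite tuning [7] sends the data owner a compressed emulator. Private Evolution [8] sends the provider private feedback on synthetic data. Both communication patterns are covered by our definition. Hanke et al. [9] find empirically that current private adaptations of closed models are inferior to local training of open ones. Carlini et al. [10] prove barriers for schemes that encode the training examples once and hand them to a learner.

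**Hiding a query from a server.** Abadi, Feigenbaum and Kilian [11] show that functions computable through an oracle that learns nothing about the instance have small nondeterministic circuits. This is the closest conceptual precursor of Theorem 4.1. Single-server private information retrieval has a linear communication lower bound [12], and its differentially private relaxation has lower bounds in a storage model [13]. Our client need not learn the features of any particular record, and its whole task is allowed to leak. As a result it can beat the linear bound.

**Two-party privacy and communication.** McGregor et al. [15] bound the accuracy of inner products when both inputs are private. Hadar et al. [18] determine the communication needed to estimate a correlation between two i.i.d. sequences. Their argument uses independence across coordinates, which an arbitrary family of models lacks. Oblivious transfer is known to follow from fully private information retrieval [14], and from accurate protocols for XOR [16] and inner product [17] that are differentially private for both parties. Our reduction uses the amplification theorem of [16]. Its random signs are inspired by the extractor arguments of [15, 17].

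**Techniques.** We use the tracing method [19, 20], as does the lower bound in [1]. Our choice of prior is inspired by Eldan's measure decompositions [21], which trade entropy against a log-determinant of the covariance.

## 3 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for matrix norms, and $\|g\|_\mu^2=\mathbb E_{x\sim\mu}|g(x)|^2$. Entropy $H$ and mutual information $\mathcal I$ are in nats unless we say bits. The symbols $\lesssim$ and $O$ hide absolute constants. The letters $c$ and $K$ denote sufficiently small and sufficiently large positive constants.

### 3.1 Differential Privacy

Random variables $X,X'$ are *$(\varepsilon,\delta)$-close* if $\Pr[X\in E]\le e^\varepsilon\Pr[X'\in E]+\delta$ for every event $E$, and the same holds with $X$ and $X'$ exchanged.

**Definition 3.1** ([3]). A mechanism is $(\varepsilon,\delta)$-differentially private (DP) if its outputs on any two datasets that differ in one record are $(\varepsilon,\delta)$-close.

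### 3.2 Problem Setting: Private transfer from a remote representation

Inputs follow a distribution $\mu$ on a set $\mathcal X$, known to both parties. A *task* is any function $f:\mathcal X\to[-1,1]$. A sample from it has $x\sim\mu$ and a label $y\in\{\pm1\}$ with mean $f(x)$, so concept shift is arbitrary. The risk of a predictor $g$ is $\mathcal L(g)=\mathbb E(g(x)-y)^2$.

A *backbone* is a map $\phi:\mathcal X\to\mathbb R^k$, with second moment $\Sigma_\phi=\mathbb E\,\phi(x)\phi(x)^\top$. It is *normalized* if $|\phi(x)|^2\le k$ for all $x$ and $\Sigma_\phi\preceq I$. Rescaling normalizes any bounded backbone. A normalized backbone is *well-conditioned* if also $\Sigma_\phi\succeq I/4$.

A *client* holds $n$ private samples, and a *server* holds $\phi$. The client's program does not depend on $\phi$. The parties have public and private coins and exchange finite messages. The client has *download* $C$ if, once its dataset, its coins and the public coins are fixed, at most $2^C$ transcripts can occur. This holds if it reads at most $C$ bits. Upload, rounds and computation are unlimited.

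**Definition 3.2** (serving a backbone). A backbone $\phi$ can be *$(\varepsilon,\delta,\alpha)$-served* to a client if some server satisfies both conditions below.

1. The public coins and the transcript are jointly $(\varepsilon,\delta)$-DP in the client's dataset.
2. On i.i.d. samples from any task, the server outputs a predictor $g$ with
$$\mathbb E\,\mathcal L(g)\le\min_{v\in\mathbb R^k}\mathcal L(\langle v,\phi\rangle)+\alpha^2 .$$

The predictor need not be linear in $\phi$, so every finetuning method that is as accurate as linear probing is included. A private model computed by the client can be sent as the last message. Privacy is required only against the honest server, which makes lower bounds stronger.

## 4 Private Access to a Remote Model Is Distillation

### 4.1 Every backbone that can be served has a short description

**Theorem 4.1** (serving implies distillation). *Fix $\mu$, $k$, and a client with $n$ samples and download $C$. Let $\varepsilon>0$, $\delta\le1/n^2$, $\eta\in(0,1]$ and $0<\alpha\le c\eta^4/\sqrt{\ln(3n)}$. There is a set $\mathcal D$ of normalized backbones, depending only on these data, with*
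$$
\log_2|\mathcal D|\ \le\ 5+\frac{K}{\eta^{12}}\left[\big(n\alpha(e^\varepsilon-1)\big)^2+e^\varepsilon\,\frac{n\alpha^2}{k}\,(C+n\alpha^2)\right],\tag{1}
$$
*such that every normalized backbone $\phi$ that can be $(\varepsilon,\delta,\alpha)$-served to this client satisfies $\|\phi-\tilde\phi\|_\mu\le\eta\sqrt k$ for some $\tilde\phi\in\mathcal D$.*

We call $\tilde\phi$ a *student* for $\phi$. It reproduces the features with root mean squared error $\eta$ per coordinate, and its index in $\mathcal D$ is its description.

*Proof sketch.* It suffices to bound the size of a separated family of backbones that can be served. There are two obstacles.

The first is that the family is arbitrary, so a single bit from the server might reveal much of a backbone. We choose the prior that maximizes entropy minus a log-determinant of the covariance. Under this prior, no short message changes the second moment of the backbone by much.

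The second is that informative labels depend on the backbone, which correlates the parties' inputs. We replace half of the labels by coin flips. The score of the whole sample can be expressed through these blank records, and they remain independent of the backbone once we condition on the transcript and the other records.

Accuracy forces the server to know a lot about this score. Tracing bounds its knowledge in the directions where the backbone's conditional second moment is small. In the remaining directions, we use the fact that conditioning preserves second moments on average. This converts their contribution into a quadratic form of small norm, which two more tracing arguments control. Appendix C.1 gives the full proof.

### 4.2 The converse

**Algorithm.** A client that can download a student can probe it locally.

> **Algorithm 1** (probing through a student)
>
> 1. The server describes a map $\tilde\phi$, with $\sup_x|\tilde\phi(x)|\le B$ for a public bound $B$.
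> 2. The client sends $\hat m=\frac1n\sum_i y_i\tilde\phi(x_i)+\mathcal N(0,\sigma^2I_k)$, where $\sigma=KB\sqrt{\ln(2/\delta)}/(n\varepsilon)$.
> 3. The server outputs $\langle\Sigma_\phi^{-1}\hat m,\phi\rangle$.

**Proposition 4.2** (distillation implies serving). *Let $\mathcal D$ be a finite set of normalized backbones and let $\varepsilon,\delta,\alpha\in(0,1]$. There is a client with download $\lceil\log_2|\mathcal D|\rceil$ and*
$$n=O\Big(\frac{k}{\alpha^2}+\frac{k\sqrt{\ln(2/\delta)}}{\alpha\varepsilon}\Big)$$
*to which every well-conditioned $\phi$ within $\|\cdot\|_\mu$-distance $\alpha/4$ of $\mathcal D$ can be $(\varepsilon,\delta,\alpha)$-served.*

**Discussion.** Take $\varepsilon=1$ and $\delta=1/n^2$. A class of well-conditioned backbones can be served with $n+C$ polynomial in $k$ and $1/\alpha$ if and only if it has students whose length is polynomial in $k$ and $1/\eta$. If its students need $S$ bits at constant $\eta$, then every sufficiently accurate client has $n+C\gtrsim\sqrt S$. Weakening privacy helps little, since $n+C=S^{o(1)}$ forces $\varepsilon\ge(\frac12-o(1))\ln S$.

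## 5 Tight Rates for Linear Representations

Let $\mu$ be uniform on $[d]$. An *embedding table* is a well-conditioned backbone $\phi:[d]\to\{\pm1/\sqrt2\}^k$. It is a linear representation of one-hot inputs, and it occupies $kd$ bits.

**Theorem 5.1** (optimal rate for embedding tables). *Let $\varepsilon\le1$, $d\ge k/(\alpha\varepsilon)^2$, $0<\delta\le(\alpha\varepsilon)^2/(kd)$, $\alpha\le1/2$ and $\alpha\sqrt{\ln(1/\delta)}\le c\varepsilon$. The least $n$ for which every embedding table can be $(\varepsilon,\delta,\alpha)$-served to one client with download $C$ is*
$$
\Theta\left(\min\left\{\frac{\sqrt{kd}}{\alpha\varepsilon},\ \frac{k}{\alpha^2}\max\left\{1,\frac{kd}{C}\right\}\right\}\right).
$$

*Proof sketch.* Students for tables need $\Omega(kd)$ bits, so the lower bound follows from Theorem 4.1 and its proof. The first rate is attained by uploading a noisy histogram of labels. The second is attained by Algorithm 1 with a random subset of the rows. See Appendix D.

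**Corollary 5.2** (shared subspaces). *Let $\mu=\mathcal N(0,I_d)$ and $K\ln(1/\alpha)\le k<d$. Let $\alpha\le\varepsilon\le1$, $\alpha\le c/\sqrt{\ln(3n)}$ and $\delta\le1/n^2$. Suppose that $x\mapsto B^\top x$ can be $(\varepsilon,\delta,\alpha)$-served to one client for every $B\in\mathbb R^{d\times k}$ with orthonormal columns. Then*
$$n\gtrsim\min\Big\{\frac{\sqrt{kd}}{\alpha\varepsilon},\ \frac{k^2d}{\alpha^2C}\Big\}.$$

**Discussion.** Theorem 5.1 shows that the terms $(n\alpha\varepsilon)^2$ and $n\alpha^2C/k$ in (1) are both sharp for every $k$. It also shows that for tables, no interactive protocol improves on the better of two simple ones. In the setting of Corollary 5.2 with $d\gg k\varepsilon^2/\alpha^2$, a client that wants $n=O(k/\alpha^2)$ must download a constant number of bits per parameter of the representation.

## 6 Avoiding Distillation Requires Oblivious Transfer

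Fully homomorphic encryption [23] gives a standard way around Theorem 4.1 if the server is efficient. The client encrypts its data. The server returns an encryption of $\sum_iy_i\phi(x_i)$, and the client decrypts it, adds noise and replies. The download is $k$ encrypted numbers, however large the backbone is. We now show that cryptography of public-key strength is needed.

We take $k=1$. All objects depend on a security parameter $\kappa$. Let $\mu$ be efficiently samplable, and let an efficient pretraining procedure output a random circuit $\phi:\mathcal X\to\{\pm1\}$. Define
$$
\gamma(b)=\sup\Big\{\mathbb E\,\big\|\mathbb E[\phi\mid Y]\big\|_\mu^2\ :\ \mathcal I(\phi;Y)\le b\text{ bits}\Big\}.
$$
This is the largest fraction of the backbone that a summary with $b$ bits of information can explain.

We need only a weak form of accuracy. A protocol *recovers the sign* if, for each $w\in\{\pm1\}$, the server outputs $w$ with probability at least $2/3$ when all labels are $y=w\phi(x)$. Computational privacy is defined in Appendix A.

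**Theorem 6.1** (compression or oblivious transfer). *For every constant $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. Suppose that an efficient protocol with $n$ samples and download $C$ is computationally $\varepsilon$-private and recovers the sign. If $\gamma(n+C)\le c_\varepsilon/n^5$ for all large $\kappa$, then semi-honest oblivious transfer exists.*

*For a uniformly random table $\phi:[d]\to\{\pm1\}$ and uniform $\mu$, we have $\gamma(b)\le2b/d$. The conclusion then holds whenever $n+C=o(d^{1/6})$.*

*Proof sketch.* A hybrid argument makes the output correlate at level $1/n$ with $y\phi(x)$ for a single private record. The client hides $x$ in a list of $\ell$ inputs and gives each input a random sign. The client's bit uses the sign of the true input, while the server's bit depends on a signed sum of $\phi$ over the list.

The two bits agree with advantage about $1/(n\sqrt\ell)$. Each party's posterior on the other's bit has bias about $1/\sqrt\ell$, by privacy on one side and incompressibility on the other. For $\ell\gg n^2$ the advantage exceeds the square of the bias, which is what the amplification theorem of [16] requires. See Appendix E.

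## 7 Discussion and Limitations

Our results address the objection of [2] that large public models require trusting their host. The statistical benefit established in [1] is available to a small client when the model can be compressed, or when the parties use cryptography. Without cryptography, and among well-conditioned models, compression is necessary as well as sufficient.

The results have several limitations.

- Theorem 4.1 bounds the description length of the student, and its decoder may be slow. Some such caveat seems unavoidable. A hard bit of the discrete logarithm can be evaluated through an unbounded server with perfect privacy [11], yet it is believed to have no small approximating circuit.
- Theorem 4.1 uses accuracy on all tasks. Realizable tasks alone would not suffice, because a backbone could be constant on half of the inputs and arbitrary elsewhere.
- We have not optimized the dependence on $\eta$, and the logarithm in the condition on $\alpha$ may be removable.
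- Theorem 6.1 assumes a stronger form of incompressibility than Theorem 4.1, and its threshold is polynomially far from that of Theorem 5.1.

## A Additional definitions

We use the simulation-based notion of computational privacy [22]. A protocol is *computationally $\varepsilon$-private* if there is a simulator, not necessarily efficient, with two properties. For each $\phi$, it is $(\varepsilon,0)$-DP in the dataset. For all backbones and datasets, polynomial-size circuits cannot distinguish its output from the server's view.

A *channel* is a joint distribution of views $V^A,V^B$ and output bits $O^A,O^B$, where each view contains its own output. It has *agreement* $\alpha'$ if $\Pr[O^A=O^B]=\frac12+\alpha'$. It has *$(\varepsilon',\delta')$-leakage* if, for each party, the view conditioned on $O^A=O^B$ is $(\varepsilon',\delta')$-close to the view conditioned on $O^A\ne O^B$.

A protocol without inputs has *computational $(\varepsilon',\delta')$-leakage* if there is an ensemble of channels with that leakage such that, for each party $P$, the triple $(V^P,O^A,O^B)$ is computationally indistinguishable from its counterpart in the ensemble.

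**Theorem A.1** ([16], Theorems 1.6 and 4.24). *There is a constant $c_1>0$ with the following property. Suppose that an efficient protocol has agreement $\alpha'$ and computational $(\varepsilon',\delta')$-leakage, where $c_1\varepsilon'^2\le\alpha'<1/8$, $\delta'\le\varepsilon'^2$, and $1/\alpha'$ is polynomially bounded. Then semi-honest oblivious transfer exists.*

We allow the resulting protocol to receive its numerical parameters as advice.

## B Technical lemmas

The first lemma is the usual step in tracing arguments.

**Lemma B.1.** *Let $X,X'$ be $(\varepsilon,\delta)$-close, with $|X|,|X'|\le B$. If both are nonnegative, then $\mathbb EX\le e^\varepsilon\mathbb EX'+\delta B$. If $X'$ is symmetric, then $|\mathbb EX|\le(e^\varepsilon-1)\mathbb E|X'|+2\delta B$.*

*Proof.* Integrating tail probabilities over $[0,B]$ gives the first claim. Applying it to positive and negative parts gives
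$$\mathbb EX_+\le e^\varepsilon\mathbb EX'_++\delta B,\qquad \mathbb EX_-\ge e^{-\varepsilon}\mathbb EX'_--\delta B.$$
Symmetry gives $\mathbb EX'_\pm=\frac12\mathbb E|X'|$, so $\mathbb EX\le\sinh(\varepsilon)\mathbb E|X'|+2\delta B$. The same holds for $-X$, and $\sinh\varepsilon\le e^\varepsilon-1$. ∎

The second lemma finds a prior on an arbitrary separated family whose second moment is stable under every message.

**Lemma B.2** (stable prior). *Let $\mathcal F\subset\mathbb R^{N\times k}$ be finite, with $s=\ln|\mathcal F|\ge3$. Suppose that $\|\Phi\|_F^2\le k$ for all members, and $\|\Phi-\Phi'\|_F^2\ge\eta^2k$ for distinct members. Put $\lambda=2k^2/s$. There is a distribution $\pi$ on $\mathcal F$ for which $\Phi\sim\pi$, $\Delta=\Phi-\mathbb E\Phi$ and $M=\mathbb E\Delta\Delta^\top$ satisfy:*

*(a) $\operatorname{tr}M\ge\eta^2k/8$.*

*(b) $M\preceq3\lambda I$.*

*(c) For every random variable $V$, the matrix $M_V=\mathbb E[\Delta\Delta^\top\mid V]$ can be written as $L_V+R_V$, with $0\preceq L_V\preceq7\lambda I$, $R_V\succeq0$ and*
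$$
\mathbb E\|L_V-M\|_F^2\lesssim\frac{\lambda^2\,\mathcal I(\Phi;V)}{k},\qquad
\mathbb E\operatorname{tr}R_V\lesssim\frac{\lambda\,\mathcal I(\Phi;V)}{k}.
$$

*Proof.* For a distribution $\nu$ on $\mathcal F$, let $\operatorname{Cov}(\nu)=\mathbb E_\nu(\Phi-\mathbb E_\nu\Phi)(\Phi-\mathbb E_\nu\Phi)^\top$. Let $\Lambda(X)=\ln\det(I+X/\lambda)$, which is increasing and concave on positive semidefinite matrices. Choose $\pi$ to maximize the continuous function
$$H(\nu)-k\Lambda(\operatorname{Cov}(\nu)).$$
Let $\pi_V$ be the posterior of $\Phi$ given $V$. Comparing $\pi$ with $\pi_V$ and averaging gives, for every $V$,
$$
\Lambda(M)-\mathbb E\,\Lambda(\operatorname{Cov}(\pi_V))\le\mathcal I(\Phi;V)/k.\tag{2}
$$

(a) Since $\Lambda(X)\le\operatorname{tr}X/\lambda$, the uniform distribution has value at least $s-k^2/\lambda=s/2$. Hence $H(\pi)\ge s/2$. If $p$ is the largest atom of $\pi$, then $H(\pi)\le\ln2+(1-p)s$, so $1-p\ge1/4$. Two independent draws therefore differ with probability at least $1/4$. This gives $\operatorname{tr}M=\frac12\mathbb E\|\Phi-\Phi'\|_F^2\ge\eta^2k/8$.

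(b) Let $v$ be a unit eigenvector of $M$ with eigenvalue $t$. Take $V=\Delta^\top v+\mathcal N(0,\frac\lambda kI_k)$. The capacity of the Gaussian channel gives $\mathcal I(\Phi;V)\le\frac k2\ln(1+t/\lambda)$.

Let $M'=\mathbb E\operatorname{Cov}(\pi_V)$, so that $M'\preceq M$. The posterior mean estimates $\Delta^\top v$ at least as well as $V$ does, so $v^\top M'v\le\lambda$. Apply concavity, then Fischer's determinant inequality for the blocks $v$ and $v^\perp$, then $M'\preceq M$ on $v^\perp$:
$$
\mathbb E\,\Lambda(\operatorname{Cov}(\pi_V))\le\Lambda(M')\le\ln2+\Lambda(M)-\ln(1+t/\lambda).
$$
With (2), this gives $\frac12\ln(1+t/\lambda)\le\ln2$, so $t\le3\lambda$.

(c) Let $A=(\lambda I+M)^{1/2}$, so that $A^2\preceq4\lambda I$. Let $X=A^{-1}(M_V-M)A^{-1}$, whose eigenvalues $\xi_j$ exceed $-1$. We have
$$\mathbb EX=0,\qquad \ln\det(I+X)=\Lambda(M_V)-\Lambda(M),\qquad M_V\succeq\operatorname{Cov}(\pi_V).$$
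So (2) implies
$$\mathbb E\sum_j\big(\xi_j-\ln(1+\xi_j)\big)\le\mathcal I(\Phi;V)/k.$$
Each summand is at least $\xi_j^2/4$ when $\xi_j\le1$, and at least $\xi_j/4$ when $\xi_j>1$. Split $X=X_1+X_2$ according to these two ranges of eigenvalues. Then
$$\mathbb E\|X_1\|_F^2+\mathbb E\operatorname{tr}X_2\le4\,\mathcal I(\Phi;V)/k.\tag{3}$$

Put $P=M+AX_1A$ and $Q=AX_2A$. Then $M_V=P+Q$ and
$$
-\lambda I\preceq P\preceq7\lambda I,\qquad Q\succeq0,\qquad\|P-M\|_F\le4\lambda\|X_1\|_F,\qquad\operatorname{tr}Q\le4\lambda\operatorname{tr}X_2 .
$$
Define $L_V$ by capping the eigenvalues of $M_V$ at $7\lambda$, and let $R_V=M_V-L_V$. If $\Pi$ projects onto the range of $R_V$, then
$$\operatorname{tr}R_V=\operatorname{tr}\Pi(P+Q-7\lambda I)\le\operatorname{tr}Q.$$
Also $\langle L_V-P,R_V\rangle=\langle7\lambda I-P,R_V\rangle\ge0$, so
$$
\|L_V-P\|_F^2=\langle L_V-P,\,Q-R_V\rangle\le\langle L_V-P,\,Q\rangle\le8\lambda\operatorname{tr}Q .
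$$
Both claims now follow from (3) and the triangle inequality. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Let $\mathcal F$ be a finite set of normalized backbones that can be served, with pairwise distances greater than $\eta\sqrt k$. We show that $\log_2|\mathcal F|$ obeys (1). A largest such set can then be taken as $\mathcal D$. We may assume that $s=\ln|\mathcal F|\ge3$. Fix a valid server for each member of $\mathcal F$.

Let $\psi=(\psi_1,\dots,\psi_N)$ be an orthonormal basis in $L_2(\mu)$ for the span of all coordinates of all members of $\mathcal F$. After discarding a null set of inputs, each backbone is $\phi(x)=\Phi^\top\psi(x)$, where $\Phi^\top\Phi\preceq I$ and $\|\Phi-\Phi'\|_F=\|\phi-\phi'\|_\mu$.

Take $\pi,\lambda,\Delta,M$ from Lemma B.2, and write $\Delta(x)=\Delta^\top\psi(x)$. Then
$$|\Delta(x)|^2\le4k,\qquad\|\Delta\|_{\rm op}\le2,\qquad\operatorname{tr}M\le k.$$

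**Step 1: the hard instance.** Let $\rho=50\alpha/\eta^2$ and $a=\rho/\sqrt k$. For $c\le10^{-4}$, the assumption on $\alpha$ gives
$$
\rho\le\eta^2/200,\qquad\rho^2\le\alpha/4,\qquad2e^{-1/(8\rho^2)}\le1/n.\tag{4}
$$
Draw $\Phi\sim\pi$ and, independently, $w$ uniform on $[-a,a]^k$. Let $f_0(x)=\frac12\langle\Delta(x),w\rangle$, and let $f$ be $f_0$ clipped to $[-\frac12,\frac12]$.

For each $i\le n$, draw $x_i\sim\mu$ and a fair bit $b_i$. If $b_i=1$, the record is *blank* and $y_i$ is a uniform sign. If $b_i=0$, then $y_i$ has mean $2f(x_i)$. Given $(\Phi,w)$, the records are i.i.d. samples from the task $f$. The client receives the records but not the bits $b_i$, and interacts with the server for $\Phi$. Let $g$ be the output.

Let $V$ consist of $w$, the bits $b_i$, the records that are not blank, the public coins and the transcript. Define
$$
e_i=b_iy_i\psi(x_i),\qquad h=\sum_ie_i,\qquad u=\mathbb E[h\mid V],\qquad F=\mathbb E|\Delta^\top u|^2=\mathbb E\,u^\top M_Vu .
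$$
We use three facts.

- **(P1)** $\Phi$ is independent of $(e_1,\dots,e_n)$.
- **(P2)** Given $V$, the pair consisting of $\Phi$ and the server's private coins is independent of $(e_1,\dots,e_n)$.
- **(P3)** $\mathcal I(\Phi;V)\le C+n\rho^2$.

Fact (P1) holds by construction.

For (P2), first condition on all of $V$ except the transcript. The backbone and the server's coins are then independent of the blank records and the client's coins. The event that a given transcript occurs is the intersection of one event for each side. Conditioning on it preserves independence.

For (P3), add all records and the client's coins to $V$. The transcript contributes at most $C\ln2$ given everything else. The coins, $w$, the bits and the inputs are jointly independent of $\Phi$. A sign with mean $m$ has relative entropy at most $m^2$ from the uniform sign, so the labels contribute at most $2n\,\mathbb E\|f\|_\mu^2$. Finally,
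$$\mathbb E\|f\|_\mu^2\le\mathbb E\|f_0\|_\mu^2=\frac{a^2}{12}\operatorname{tr}M\le\frac{\rho^2}{12}.$$

**Step 2: an accurate server learns about $w$.** Write $t=\langle\Delta(x),w\rangle$. Then $|f-f_0|=\frac12(|t|-1)_+\le t^2/8$, and $\mathbb Et^4\le3(4\rho^2/3)^2$. Hence
$$\mathbb E\|f-f_0\|_\mu^2\le\rho^4/12.\tag{5}$$
Since $\mathbb E\operatorname{tr}\Phi^\top\Delta=\operatorname{tr}M$, Lemma B.2(a) gives
$$
\mathbb E\big|\mathbb E_x[f_0\phi]\big|^2=\frac{a^2}{12}\,\mathbb E\|\Phi^\top\Delta\|_F^2\ge\frac{a^2}{12}\cdot\frac{(\operatorname{tr}M)^2}{k}\ge\frac{\rho^2\eta^4}{768}.
$$
Let $v=\mathbb E_x[f\phi]$. Because $\Sigma_\phi\preceq I$, we have $|v-\mathbb E_x[f_0\phi]|\le\|f-f_0\|_\mu$. By (4) and (5),
$$\sqrt{\mathbb E|v|^2}\ge\frac{\rho\eta^2}{\sqrt{768}}-\frac{\rho^2}{\sqrt{12}}\ge\sqrt2\,\alpha.$$

For any predictor, $\mathcal L(g)=1-2\langle g,f\rangle_\mu+\|g\|_\mu^2$. In particular, the probe $\langle v,\phi\rangle$ has risk at most $1-|v|^2$. Put $G^2=\mathbb E\|g\|_\mu^2$. Accuracy implies that $G$ is finite and that
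$$2\,\mathbb E\langle g,f\rangle_\mu\ge G^2+\alpha^2\ge2\alpha G.$$
The first inequality also shows that $G>0$.

Let $T=\mathbb E_x[g(x)\Delta(x)]\in\mathbb R^k$. It is a function of $\Phi$, the server's coins and $V$. By (4), (5) and $\|\Delta\|_{\rm op}\le2$,
$$
\mathbb E\langle T,w\rangle=2\,\mathbb E\langle g,f_0\rangle_\mu\ge\alpha G,\qquad\mathbb E|T|^2\le4G^2.\tag{6}
$$

**Step 3: $F$ is large.** Given $\Phi$ and the dataset, the law of $T$ does not depend on $w$ or on the bits $b_i$. Relative to uniform labels, the dataset has likelihood $\prod_i(1+y_if(x_i))$, which is Lipschitz in $w$. Put $\omega_j=(a^2-w_j^2)/2$. Integration by parts in $w_j$ gives
$$
\mathbb E[T_jw_j]=\mathbb E\Big[\omega_jT_j\sum_i\frac{y_i\,\partial_{w_j}f(x_i)}{1+y_if(x_i)}\Big].
$$
Given $\Phi$, $w$ and the dataset, record $i$ is blank with probability $\frac{1}{2(1+y_if(x_i))}$. Therefore $\mathbb E[T_jw_j]=\mathbb E[\omega_jT_jW_j]$, where
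$$
W=\sum_ib_iy_i\,\Delta(x_i)\,\mathbf 1\{|\langle\Delta(x_i),w\rangle|<1\}.
$$
By Hoeffding's inequality and (4), each indicator vanishes with probability at most $1/n$. Blank labels are independent signs, so $\mathbb E|W-\Delta^\top h|^2\le4k$. By (P2),
$$\mathbb E[\omega_jT_j(\Delta^\top h)_j]=\mathbb E[\omega_jT_j(\Delta^\top u)_j].$$

Now sum over $j$, and use $0\le\omega_j\le a^2/2$, Cauchy–Schwarz and (6):
$$\alpha G\le a^2G\big(\sqrt F+2\sqrt k\big).$$
Since $\alpha/a^2=\alpha k/\rho^2\ge4k$, we get $\sqrt F\ge\alpha k/(2\rho^2)$. Thus
$$F\gtrsim\eta^8k^2/\alpha^2.\tag{7}$$

**Step 4: two tracing inequalities.** Put $\theta=e^\varepsilon-1$. Let $e_i'=b_iy'\psi(x')$ for a fresh input $x'$ and a fresh uniform sign $y'$. If $b_i=1$, then $V$ depends on record $i$ only through the transcript, and the fresh record has the same law as record $i$. If $b_i=0$, then $e_i=e_i'=0$. Privacy therefore makes $(V,e_{-i},e_i)$ and $(V,e_{-i},e_i')$ $(\varepsilon,\delta)$-close.

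We apply Lemma B.1, using $\mathbb E\psi\psi^\top=I$. If a vector $q=q(V,e_{-i})$ satisfies $|\langle\psi(x),q\rangle|\le B$ for all $x$, then
$$|\mathbb E\langle e_i,q\rangle|\le\theta\sqrt{\mathbb E|q|^2}+2\delta B.\tag{8}$$
If a matrix $J=J(V)\succeq0$ satisfies $\psi(x)^\top J\psi(x)\le B$ for all $x$, then
$$\mathbb E\,e_i^\top Je_i\le e^\varepsilon\,\mathbb E\operatorname{tr}J+\delta B.\tag{9}$$

Take $M_V=L_V+R_V$ from Lemma B.2(c). Let $D=L_V-M$, so that $\|D\|_{\rm op}\le7\lambda$. Each $J\in\{M,M_V,L_V,R_V\}$ is positive semidefinite and satisfies $\psi(x)^\top J\psi(x)\le4k$. Also $D^2\preceq2L_V^2+2M^2\preceq14\lambda L_V+6\lambda M$. Hence, for all $x,x'$,
$$
|\psi(x)^\top J\psi(x')|\le4k,\qquad|\psi(x)^\top D\psi(x')|\le8k,\qquad|\psi(x)^\top D^2\psi(x')|\le80\lambda k .
$$
These estimates supply the bounds $B$ below. None of them depends on $N$.

**Step 5: $F$ is small.** We show that $F\lesssim\Gamma$, where
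$$\Gamma=\lambda n^2\theta^2+\lambda e^\varepsilon n\,\mathcal I(\Phi;V)/k+n^2\delta k .$$
Write $F=F_1+F_2$, with $F_1=\mathbb E\,u^\top L_Vu$ and $F_2=\mathbb E\,u^\top R_Vu$.

We have $F_1=\sum_i\mathbb E\langle e_i,L_Vu\rangle$ and $\mathbb E|L_Vu|^2\le7\lambda F_1$. So (8) gives
$$F_1\le n\theta\sqrt{7\lambda F_1}+8n^2\delta k,$$
and hence $F_1\lesssim\Gamma$.

For $F_2$, facts (P2) and (P1) give, for all $i$ and $j$,
$$\mathbb E\,e_i^\top M_Ve_j=\mathbb E\,e_i^\top\Delta\Delta^\top e_j=\mathbb E\,e_i^\top Me_j .$$
Subtracting $\mathbb E\,e_i^\top L_Ve_j$ yields the key identity
$$\mathbb E\,e_i^\top R_Ve_j=-\mathbb E\,e_i^\top De_j.$$

Write $h_S=\sum_{j\in S}e_j$ and $Z=\max_{S\subseteq[n]}\mathbb E|Dh_S|^2$. Apply Jensen's inequality, use the identity for $i\ne j$, and then apply (9), (8) and Lemma B.2(c):
$$
F_2\le\mathbb E\,h^\top R_Vh=\sum_i\mathbb E\,e_i^\top R_Ve_i-\sum_i\mathbb E\langle e_i,Dh_{[n]\setminus\{i\}}\rangle\lesssim\Gamma+n\theta\sqrt Z.\tag{10}
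$$

To bound $Z$, expand the square for a maximizing set $S$ and apply (9) and (8) once more:
$$
\begin{aligned}
Z&=\sum_{j\in S}\mathbb E\,e_j^\top D^2e_j+\sum_{j\in S}\mathbb E\langle e_j,D^2h_{S\setminus\{j\}}\rangle\\
&\lesssim ne^\varepsilon\,\mathbb E\|D\|_F^2+n\theta\lambda\sqrt Z+n^2\delta\lambda k .
\end{aligned}
$$
By Lemma B.2(c), the first and last terms are $O(\lambda\Gamma)$. Solving for $Z$ gives $Z\lesssim\lambda\Gamma+n^2\theta^2\lambda^2\lesssim\lambda\Gamma$. Then $n\theta\sqrt Z\lesssim\sqrt{\lambda n^2\theta^2\,\Gamma}\le\Gamma$, and (10) gives $F_2\lesssim\Gamma$.

**Step 6: conclusion.** Combine (7), Step 5, (P3) and $\lambda=2k^2/s$:
$$
\frac{\eta^8k^2}{\alpha^2}\lesssim\frac{k^2}{s}\Big(n^2\theta^2+\frac{e^\varepsilon n(C+n\rho^2)}{k}\Big)+n^2\delta k .
$$
The last term is at most $k$, while the left side is at least $k^2/c^2$. For small enough $c$, the last term can be absorbed. Solving for $s$ and substituting $\rho^2=2500\alpha^2/\eta^4$ gives (1). ∎

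### C.2 Proof of Proposition 4.2

Run Algorithm 1 with the nearest member of $\mathcal D$ and $B=\sqrt k$. Privacy is that of the Gaussian mechanism [4]. Here and below, real messages can be rounded finely enough not to affect the bounds.

Let $m=\mathbb E[y\phi(x)]$. The excess risk of the output is
$$(\hat m-m)^\top\Sigma_\phi^{-1}(\hat m-m)\le4|\hat m-m|^2.\tag{11}$$
The bias of $\hat m$ has norm at most $\|\phi-\tilde\phi\|_\mu\le\alpha/4$. Its total variance is at most $k/n+k\sigma^2$, which is at most $\alpha^2/8$ for the stated $n$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

Let $n_0=\sqrt{kd}/(\alpha\varepsilon)$. The assumptions give $k/\alpha^2\le n_0\le d$ and $\delta\le1/n_0^2$. They also make $d/k$ larger than any fixed constant when $c$ is small.

*Lower bound.* At least half of all sign tables are well-conditioned [24, Theorem 4.6.1]. By Hoeffding's inequality, a Hamming ball of radius $kd/4$ contains at most an $e^{-kd/8}$ fraction of all tables. Greedy selection therefore gives at least $\frac12e^{kd/8}$ embedding tables with pairwise distances at least $\sqrt{k/2}$.

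We may assume that $n\le n_0$. Theorem 4.1 then applies with $\eta=1/3$, and no student is within $\sqrt k/3$ of two of these tables. Since $\alpha\le\varepsilon\le1$, (1) gives
$$kd\lesssim(n\alpha\varepsilon)^2+n\alpha^2C/k.\tag{12}$$
So $n\gtrsim\min\{n_0,\ k^2d/(\alpha^2C)\}$.

In addition, (7) applies to this family. By (P2) and Jensen's inequality, $F\le\mathbb E|\Delta^\top h|^2\le nk$. Hence $n\gtrsim k/\alpha^2$. The two bounds together give the claim.

*Upper bound by uploading.* For every $x\in[d]$, the client sends
$$N_x=\sum_{i:x_i=x}y_i+\operatorname{Lap}(2/\varepsilon).$$
This is $(\varepsilon,0)$-DP. The server forms $\hat m=\frac1n\sum_xN_x\phi(x)$ and proceeds as in Algorithm 1. The estimate is unbiased, with total variance at most $k/n+4kd/(n\varepsilon)^2$. By (11), $n=O(n_0)$ suffices.

*Upper bound by downloading.* Let $r=\min\{d,\lfloor C/k\rfloor\}$. If $r<d$ and $r<16k/\alpha^2$, then $k^2d/(\alpha^2C)\gtrsim d\ge n_0$, so uploading already attains the rate.

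Otherwise, use the public coins to choose a uniformly random set $S$ of $r$ rows, which the server sends. Run Algorithm 1 with $\tilde\phi(x)=\frac dr\phi(x)\mathbf 1\{x\in S\}$. The estimate is unbiased, and its total variance is at most
$$
\frac kr\,\mathbf 1\{r<d\}+\frac{kd}{rn}+O\Big(\frac{k^2d^2\ln(2/\delta)}{(rn\varepsilon)^2}\Big).
$$
For $n=Kkd/(r\alpha^2)$ this is at most $\alpha^2/4$, and (11) finishes the proof. ∎

### D.2 Proof of Corollary 5.2

Let $\phi_B(x)=B^\top x$ and $\bar\phi_B=\frac12\phi_B\mathbf 1\{|\phi_B|^2\le4k\}$. For $z\sim\mathcal N(0,I_k)$, put $t=\mathbb E[z_1^2\mathbf 1\{|z|^2>4k\}]$. Then $t\le2e^{-\Omega(k)}$, so $t\le\alpha^4/100$ when $K$ is large. By rotational symmetry, $\bar\phi_B$ is normalized and has second moment $\frac{1-t}4I$.

The best probe $\langle v,\bar\phi_B\rangle$ has norm and risk at most one. Its squared distance from $\langle v/2,\phi_B\rangle$ is $|v|^2t/4\le t/(1-t)$. So the best probe on $\phi_B$ has risk at most $\alpha^2$ above that of the best probe on $\bar\phi_B$. A server for $\phi_B$ therefore serves $\bar\phi_B$ with accuracy $\sqrt2\alpha$.

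For fixed $B'$ and Haar-random $B$, concentration on $SO(d)$ [24, Section 5.2] gives
$$\Pr[\langle B,B'\rangle\ge k/2]\le2e^{-\Omega(kd)}.$$
Hence there are $e^{\Omega(kd)}$ matrices with pairwise Frobenius distances at least $\sqrt k$. The corresponding backbones $\bar\phi_B$ have pairwise distances at least $\sqrt k/2-\sqrt{kt}\ge\sqrt k/3$. Theorem 4.1 with $\eta=1/7$ again gives (12). ∎

## E Proofs for Section 6

### E.1 Proof of Theorem 6.1

Let $\ell=\lceil Kn^2\ln^3(3n)\rceil$, where $K$ is large in terms of $\varepsilon$. Choose $c_\varepsilon$ so that $c_\varepsilon/n^5\le\ell^{-2}$ for all $n$. Put
$$B=4\sqrt{\ell\ln\ell},\qquad\beta=2e^\varepsilon\sqrt{\ln\ell/\ell}.$$
Alice and Bob run the following protocol, with bits written as signs.

1. Bob samples $\phi$, a uniform $i\in[n]$, and an input for every position other than $i$. He labels earlier positions by $\phi$ and later positions by $-\phi$. He sends $i$ and these records to Alice.
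2. Alice puts $(x,y)$ in position $i$, where $x\sim\mu$ and $y$ is a uniform sign. They run the learning protocol with Alice as the client. Bob sends its output $O\in\{\pm1\}$ to Alice.
3. Alice picks a uniform $j^*\in[\ell]$, sets $z_{j^*}=x$, and draws the other entries $z_j$ from $\mu$. She sends the list $z$ and independent uniform signs $r_1,\dots,r_\ell$.
4. Alice outputs $O^A=O\,y\,r_{j^*}$. Bob computes $U=\sum_jr_j\phi(z_j)$ and outputs a sign $O^B$ whose mean is $U/B$ clipped to $[-1,1]$.

Each output is a uniform sign.

**Agreement.** Let $p_i$ be the mean of $O$ when the first $i$ records are labeled by $\phi$ and the rest by $-\phi$. Then $p_n\ge1/3$ and $p_0\le-1/3$, so
$$\mathbb E[O\,y\,\phi(x)]=\frac1{2n}\sum_{i=1}^n(p_i-p_{i-1})\ge\frac1{3n}.$$
The signs $s_j=r_j\phi(z_j)$ are uniform and independent of $(O\,y\,\phi(x),\,j^*)$. Therefore
$$
\mathbb E[O^AO^B]=\mathbb E[O\,y\,\phi(x)]\cdot\mathbb E\Big[s_1\operatorname{clip}\Big(\frac1B\sum_js_j\Big)\Big].
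$$
The last factor is at most $1/B$. It is at least $\frac1B\Pr[|\sum_{j>1}s_j|\le B-1]\ge\frac1{2B}$. So the agreement satisfies
$$\frac1{12nB}\le\alpha'\le\frac1{2B}.\tag{13}$$

**Alice's knowledge.** Let $Y$ be Alice's view after Step 2. Beyond variables independent of $\phi$, it contains $n-1$ labels, one of at most $2^C$ transcripts, and the bit $O$. Thus $\mathcal I(\phi;Y)\le n+C$ bits, and $\bar\phi=\mathbb E[\phi\mid Y]$ satisfies $\mathbb E\|\bar\phi\|_\mu^2\le\ell^{-2}$.

Step 3 tells her nothing more about $\phi$. Hence
$$
|\mathbb E[O^B\mid V^A]|\le\frac1B\Big(1+\Big|\sum_{j\ne j^*}r_j\bar\phi(z_j)\Big|+\mathbb E\big[|U|\mathbf 1\{|U|>B\}\mid V^A\big]\Big).
$$
The sum has second moment at most $1/\ell$. By Hoeffding's inequality, the last term has mean at most $2\ell^{-7}$. Except with probability $2/\ell$, both are at most one, and then $|\mathbb E[O^B\mid V^A]|\le3/B\le\beta$.

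**Bob's knowledge.** Form an ideal experiment by replacing Bob's view of the learning protocol with the simulator's output, and computing $O$ from it. The triple $(V^B,O^A,O^B)$ is computationally indistinguishable in the two experiments.

In the ideal experiment, condition on Step 1 and the list $z$. The pair $(j^*,y)$ is then uniform, and the simulated view is an $(\varepsilon,0)$-DP function of the record $(z_{j^*},y)$. Given that view, each value of $(j^*,y)$ has probability at most $e^\varepsilon/(2\ell)$. So
$$\mathbb E[O^A\mid V^B]=\sum_jr_ja_j,$$
where $|a_j|\le e^\varepsilon/\ell$ and the $a_j$ are independent of $r$. By Hoeffding's inequality, this has absolute value at most $\beta$ except with probability $2/\ell$.

**The ideal channel.** Sample $(V^A,O^A,O^B)$ from the real experiment. Then sample $V^B$ from the ideal experiment conditioned on $(O^A,O^B)$. The laws of the output pair in the two experiments differ negligibly. So Bob's triple in this channel is negligibly far from his ideal triple in total variation, and each party's triple is indistinguishable from the real one.

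In Alice's real triple and in Bob's ideal triple, the probability of $O^A=O^B$ lies in $[\frac{1-\beta}2,\frac{1+\beta}2]$. The same holds for its posterior probability, outside a set of views of probability $2/\ell$. By Bayes' rule, the likelihood ratio outside that set is at most $\big(\frac{1+\beta}{1-\beta}\big)^2\le e^{5\beta}$ in either direction. Allowing for the negligible error, the channel has leakage $(\varepsilon',\delta')=(5\beta,6/\ell)$ for large $\kappa$.

We have $\delta'\le\varepsilon'^2=100e^{2\varepsilon}\ln\ell/\ell$. By (13), the condition $\alpha'\ge c_1\varepsilon'^2$ holds once $\ell/\ln^3\ell$ exceeds a sufficiently large multiple of $n^2$, which our choice of $\ell$ ensures. Also $\alpha'<1/8$, and $1/\alpha'$ is polynomially bounded. Theorem A.1 now gives oblivious transfer.

**Random tables.** For a uniformly random table, Pinsker's inequality and the independence of the entries give
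$$
\mathbb E\big\|\mathbb E[\phi\mid Y]\big\|_\mu^2\le\frac2d\sum_x\mathcal I(\phi(x);Y)\le\frac2d\,\mathcal I(\phi;Y).
$$
Hence $\gamma(b)\le2b/d$. If $n+C=o(d^{1/6})$, then $n^5\gamma(n+C)\to0$, and the first part of the theorem applies. ∎
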